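\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{prop}{Proposition}
\newtheorem*{remark}{Remark}
\newcommand{\mS}{{\mathbb S}}
\newcommand{\mA}{{\mathbb A}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\be}{{\boldsymbol e}}
\newcommand{\F}{{\rm F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Explicit matrix-valued covariance paths\\ of linear stochastic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ning extended Fisher--Rao geodesics to linear systems driven by noise and solved the resulting control problem for scalar covariances. We solve it in every dimension, for arbitrary positive definite endpoints and any constant, possibly singular, noise covariance. The unique optimal path is read from a fractional power of a symplectic matrix. The formula contains one symmetric matrix parameter, which maximizes an explicit strictly concave function, and the maximum gives the optimal cost. For isotropic noise, we express all stationary paths of Ning's weighted-least-squares problem through this formula and a finite-dimensional fixed-point equation. We then prove a dimension-free condition for their uniqueness, which holds whenever the noise is strong enough. In dimension at least two, its threshold is the best one that depends only on the noise level and the largest eigenvalues of the endpoints.
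\end{abstract}

\section{Introduction}

Let $\bx_t$ be the $n$-dimensional state of the system $d\bx_t=A_t\bx_t\,dt+Q^{1/2}d\bw_t$, in which $\bw_t$ is a Wiener process and $Q$ is constant and positive semidefinite. Its covariance obeys
\begin{equation}\label{eq:lyap}
\dot P_t=A_tP_t+P_tA_t'+Q .
\end{equation}
For $Q=\sigma^2I$, Ning \cite{Ning} proposed to join positive definite matrices $P_0$ and $P_1$ by solving
\begin{equation}\label{eq:problem}
\min_{P_t,A_t}\left\{\int_0^1 f(A_t)\,dt\ \Big|\ \text{\eqref{eq:lyap} holds, with endpoints } P_0,P_1\right\}.
\end{equation}
Throughout, $A_t$ is square integrable and $P_t$ is absolutely continuous and positive definite. The choice $f(A)=\tr(APA')$ gives the Gaussian Schr\"odinger bridge, whose closed form is known \cite{CGP,Ning}. We study the other two choices in \cite{Ning},
\[
f^{\rm info}_P(A)=\tr(P^{-1}APA'),\qquad
f^{\rm wls}_\epsilon(A)=\|A_{\rm s}\|_\F^2+\epsilon\|A_{\rm a}\|_\F^2,
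\]
where $A_{\rm s}$ and $A_{\rm a}$ are the symmetric and skew-symmetric parts of $A$.

For both costs, \cite{Ning} derives the equations of stationary paths and solves the boundary value problem when $n=1$. That solution is explicit up to the root of a transcendental equation. The closed forms for matrices are left open. Without noise, the first cost gives the Fisher--Rao geodesic, and stationary paths of the second are unique when the parameter is formally taken close to $\epsilon=-1$ \cite{Ning0}. More recently, Sabbagh, Eldesoukey, Abdelgalil and Georgiou \cite{SEAG} proved existence of minimizers for costs that combine $f_1^{\rm wls}$ with a penalty on $\dot A_t$. They note that nonconvexity makes uniqueness unclear.

Our main result, Proposition~\ref{prop:main}, gives the optimal path and cost for $f^{\rm info}$, for all $n$, $P_0$, $P_1$ and $Q$. No commutativity or smallness is assumed. The scalar transcendental equation is replaced by the maximization of a strictly concave function of one symmetric matrix. For $Q=\sigma^2I$ with $\sigma>0$, Proposition~\ref{prop:wls} uses this solution to describe all stationary and all optimal paths for $f^{\rm wls}_\epsilon$. Proposition~\ref{prop:unique} then gives a threshold for uniqueness that grows with the noise.

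Section~\ref{sec:action} recalls the action associated with $f^{\rm info}$ and its convexity. Section~\ref{sec:info} derives the explicit solution, and Section~\ref{sec:wls} treats the weighted-least-squares cost. Section~\ref{sec:example} gives examples, and Section~\ref{sec:discussion} discusses related work.

We write $\mS^n$, $\mS^n_+$, $\mS^n_{++}$ and $\mA^n$ for the symmetric, positive semidefinite, positive definite and skew-symmetric real $n\times n$ matrices. A prime denotes the transpose, $\langle A,B\rangle=\tr(A'B)$, $[A,B]=AB-BA$ and $\{A,B\}=AB+BA$. The Fisher--Rao norm is given by $\|\Delta\|_P^2=\tr(P^{-1}\Delta P^{-1}\Delta)$. The $n\times n$ blocks of a $2n\times2n$ matrix $M$ are $(M)_{ij}$. Logarithms and powers are principal.

\section{The action of a covariance path}\label{sec:action}

We have $f^{\rm info}_P(A)=\|P^{-1/2}AP^{1/2}\|_\F^2$, and \eqref{eq:lyap} fixes only the symmetric part of $P^{-1/2}AP^{1/2}$. The unique cheapest system matrix along a given path is therefore
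\begin{equation}\label{eq:A}
A_t=\tfrac12(\dot P_t-Q)P_t^{-1}.
\end{equation}
Its cost is $\frac14\int_0^1\|\dot P_t-Q\|_{P_t}^2dt$. As in other Schr\"odinger-type problems \cite{MV}, the cross term is a total derivative, and the cost equals
\begin{equation}\label{eq:cost}
\tfrac14\cI[P]+\tfrac12\tr\big(Q(P_1^{-1}-P_0^{-1})\big),\qquad
\cI[P]:=\int_0^1\big(\|\dot P_t\|_{P_t}^2+\|Q\|_{P_t}^2\big)dt .
\end{equation}
The stationarity equation, found in \cite[Prop.~2]{Ning} for $Q=\sigma^2I$, is
\begin{equation}\label{eq:EL}
\ddot P_t-\dot P_tP_t^{-1}\dot P_t+QP_t^{-1}Q=0 .
\end{equation}
The argument in \cite{Ning} checks only necessary conditions, so we first prove sufficiency. The method is the known convexity along geodesics of positive definite matrices, which also underlies the Dirichlet problem for Nahm's equations \cite{Donaldson}.

\begin{prop}\label{prop:suff}
Given $Q\in\mS^n_+$, let $P:[0,1]\to\mS^n_{++}$ solve \eqref{eq:EL}. Then $P$ is the unique minimizer of $\cI$ among paths with the same endpoints.
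\end{prop}

\begin{proof}
Let $\dot F_t=\frac12\dot P_tP_t^{-1}F_t$ and $F_0=P_0^{1/2}$. Then $F_tF_t'=P_t$, since both sides solve the same linear initial value problem. Define symmetric $S_t,N_t$ by $\dot P_t=F_tS_tF_t'$ and $Q=F_tN_tF_t'$. By \eqref{eq:EL},
\begin{equation}\label{eq:frame}
\dot F_t=\tfrac12F_tS_t,\qquad \dot S_t=-N_t^2 .
\end{equation}
Any other path from $P_0$ can be written as $\tilde P_t=F_te^{\Xi_t}F_t'$ with $\Xi_t\in\mS^n$ and $\Xi_0=0$. Let $\ell_t(r)$ be the integrand of $\cI$ for the path $F_te^{r\Xi_t}F_t'$.

Fix a time at which $\dot\Xi_t$ exists. Use an orthonormal eigenbasis of $\Xi_t$, with eigenvalues $x_i$, and put $d_{ij}=(x_i-x_j)/2$. The formula for the derivative of the matrix exponential gives
\[
\ell_t(r)=\sum_{i,j}\Big(S_{ij}\cosh(rd_{ij})+\dot\Xi_{ij}\frac{\sinh(rd_{ij})}{d_{ij}}\Big)^2+\sum_{i,j}N_{ij}^2e^{-r(x_i+x_j)},
\]
where the quotient means $r$ if $d_{ij}=0$. Each expression $y(r)$ in parentheses satisfies $\partial_r^2y=d_{ij}^2y$, so $\partial_r^2(y^2)=2(\partial_ry)^2+2d_{ij}^2y^2$. Hence $\ell_t$ is convex and $\partial_r^2\ell_t(0)\ge2\|\dot\Xi_t\|_\F^2$. Also,
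\[
\partial_r\ell_t(0)=2\tr(S_t\dot\Xi_t)-2\tr(N_t^2\Xi_t)=2\frac{d}{dt}\tr(S_t\Xi_t).
\]
Integrating $\ell_t(1)\ge\ell_t(0)+\partial_r\ell_t(0)$ yields
\begin{equation}\label{eq:support}
\cI[\tilde P]\ge\cI[P]+2\tr(S_1\Xi_1).
\end{equation}
If $\tilde P_1=P_1$, the last term vanishes. Equality then makes $\ell_t$ affine on $[0,1]$ for almost every $t$, so $\dot\Xi_t=0$ and $\tilde P=P$.
\end{proof}

\section{Information-geometry based paths in every dimension}\label{sec:info}

Fix $P_0,P_1\in\mS^n_{++}$. For $s\in[0,1]$ and $X\in\mS^n$, define
\[
Y_s=(1-s)P_0^{-1}+sP_1^{-1},\qquad
Z_s(X)=\begin{bmatrix}Y_s&\sqrt{s(1-s)}\,X\\ \sqrt{s(1-s)}\,X&Y_{1-s}\end{bmatrix},
\]
together with the Schur complement
\[
K_s(X)=Y_s-s(1-s)XY_{1-s}^{-1}X .
\]
Let $\cD$ be the set of $X\in\mS^n$ with $Z_s(X)\succ0$ for all $s\in[0,1]$. It is open, convex and bounded, and it contains $0$. On $\cD$ we set
\begin{equation}\label{eq:Phi}
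\Phi(X)=2\tr(QX)+\int_0^1\frac{\log\det Z_s(X)+\log\det(P_0P_1)}{s(1-s)}\,ds .
\end{equation}
Since $\det Z_s=\det Y_{1-s}\det K_s$, the numerator is smooth in $(s,X)$ and vanishes at $s=0,1$. Thus $\Phi$ is finite and smooth.

\subsection{On the concave problem}

\begin{prop}\label{prop:concave}
Given $P_0,P_1\in\mS^n_{++}$ and $Q\in\mS^n_+$, the function $\Phi$ is strictly concave and attains its maximum in $\cD$. The maximizer is the only solution in $\cD$ of
\begin{equation}\label{eq:moment}
\int_0^1K_s(X)^{-1}XY_{1-s}^{-1}\,ds=Q,
\end{equation}
and it depends smoothly on $P_0,P_1,Q$.
\end{prop}

\begin{proof}
Put $B_s=K_s^{-1}XY_{1-s}^{-1}$, so that $(Z_s^{-1})_{12}=-\sqrt{s(1-s)}B_s$. Exchanging the block rows and the block columns turns $Z_s$ into $Z_{1-s}$. Hence $B_s'=B_{1-s}$ and
\[
\nabla\Phi(X)=2Q-\int_0^1(B_s+B_s')\,ds=2Q-2\int_0^1B_s\,ds .
\]
The second derivative in a nonzero direction $E\in\mS^n$ is
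\[
-\int_0^1\left\|Z_s^{-1/2}\begin{bmatrix}0&E\\E&0\end{bmatrix}Z_s^{-1/2}\right\|_\F^2ds<0 .
\]
In view of the implicit function theorem, it remains only to show that the maximum is attained. We show that $\Phi$ has infinite slope at the boundary, an idea used for covariance extension in \cite{BGL}.

The supremum $\Phi^*$ is finite, because $\cD$ is bounded and $\Phi$ lies below its tangent plane at $0$. Take a maximizing sequence $X_k$ that converges to some $\bar X$ in the closure of $\cD$. For $0\le r<1$ we have $r\bar X\in\cD$, and concavity gives
\[
\Phi(r\bar X)=\lim_k\Phi(rX_k)\ge r\Phi^*+(1-r)\Phi(0).
\]
So $\Phi(r\bar X)\to\Phi^*$ as $r\uparrow1$.

Suppose that $\bar X\notin\cD$. Let $\mu_1(s)\ge\dots\ge\mu_n(s)$ be the singular values of
$C_s=\sqrt{s(1-s)}\,Y_s^{-1/2}\bar XY_{1-s}^{-1/2}$.
Then $\mu_1\le1$, with equality at some $s_0\in(0,1)$. Choose unit vectors with $\bu'C_{s_0}\bv=1$. The function $\bu'C_s\bv$ is smooth near $s_0$ and maximal there. Consequently,
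\[
0\le1-\mu_1(s)\le1-\bu'C_s\bv=O\big((s-s_0)^2\big).
\]
By monotone convergence,
\[
\frac{d}{dr}\Phi(r\bar X)=2\tr(Q\bar X)-\int_0^1\sum_i\frac{2r\mu_i(s)^2}{1-r^2\mu_i(s)^2}\,\frac{ds}{s(1-s)}
\]
tends to $-\infty$ as $r\uparrow1$. Thus $\Phi(r\bar X)$ exceeds its limit $\Phi^*$ for $r$ near $1$, which is impossible. Hence $\bar X\in\cD$, and it is the maximizer.
\end{proof}

\subsection{The matrix case}

\begin{prop}\label{prop:main}
Given $P_0,P_1\in\mS^n_{++}$ and $Q\in\mS^n_+$, let $X$ be the maximizer of $\Phi$. The matrix
\begin{equation}\label{eq:M}
M=\begin{bmatrix}P_1P_0^{-1}&-P_1XP_0\\ XP_1P_0^{-1}&(P_1^{-1}-XP_1X)P_0\end{bmatrix}
\end{equation}
is symplectic and has no eigenvalue in $(-\infty,0]$. Problem \eqref{eq:problem} with the cost $f^{\rm info}$ has a unique solution, given by \eqref{eq:A} and
\begin{equation}\label{eq:power}
P_t=(M^t)_{11}P_0 .
\end{equation}
Equivalently, for $0<t<1$,
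\begin{equation}\label{eq:integral}
P_t=\frac{\sin\pi t}{\pi}\int_0^1s^{t-1}(1-s)^{-t}K_s(X)^{-1}\,ds .
\end{equation}
This is the only positive definite solution of \eqref{eq:EL} with endpoints $P_0,P_1$. The optimal cost is
\begin{equation}\label{eq:value}
\cV(P_0,P_1)=\tfrac14\max_{\cD}\Phi+\tfrac12\tr\big(Q(P_1^{-1}-P_0^{-1})\big).
\end{equation}
\end{prop}

The proof lifts \eqref{eq:EL} to a matrix exponential, following the projection method for Toda systems \cite{OP}. Inoue \cite[Thm.~4.1]{Inoue} used positive definite symplectic matrices in this way for the initial value problem of \eqref{eq:EL} with the sign of the last term reversed. Our sign requires indefinite matrices. For these, neither the existence of a connecting exponential nor the positivity of its projection is automatic. Both will follow from $X\in\cD$.

\begin{proof}
\emph{Step 1: positivity.} For $P\in\mS^n_{++}$ and $X\in\mS^n$, put
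\[
T_X=\begin{bmatrix}I&0\\X&I\end{bmatrix},\qquad
G(P,X)=T_X\begin{bmatrix}P&0\\0&-P^{-1}\end{bmatrix}T_X'
=\begin{bmatrix}P&PX\\XP&XPX-P^{-1}\end{bmatrix}.
\]
With $G_0=G(P_0,0)$ and $G_1=G(P_1,X)$, we have $M=G_1G_0^{-1}$. Let $\bar P_s=(1-s)P_0+sP_1=P_0Y_{1-s}P_1$ and
\[
H_s=(1-s)G_0^{-1}+sG_1^{-1}=\begin{bmatrix}Y_s-sXP_1X&sXP_1\\ sP_1X&-\bar P_s\end{bmatrix}.
\]
Since $P_1\bar P_s^{-1}P_0=Y_{1-s}^{-1}$, the Schur complement of $-\bar P_s$ is
$Y_s-sXP_1\bar P_s^{-1}(\bar P_s-sP_1)X=K_s\succ0$.
So $H_s$ is invertible, and
\begin{gather}
(H_s^{-1})_{11}=K_s^{-1},\qquad (H_s^{-1})_{12}P_0=sK_s^{-1}XY_{1-s}^{-1},\label{eq:blocks}\\
\det(G_0H_s)=\det\bar P_s\det K_s=\det(P_0P_1)\det Z_s .\label{eq:det}
\end{gather}
The matrix $G_0H_s=(1-s)I+sM^{-1}$ is invertible for all $s\in[0,1]$. Therefore $M$ has no eigenvalue in $(-\infty,0]$.

For complex $m\notin(-\infty,0]$ and $0<t<1$, we have
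\[
m^t=\frac{\sin\pi t}{\pi}\int_0^1\frac{s^{t-1}(1-s)^{-t}}{1-s+s/m}\,ds,\qquad
\log m=\int_0^1\Big(\frac1{1-s+s/m}-1\Big)\frac{ds}{s}.
\]
The first is Euler's beta integral in the variable $s/(1-s)$, and the second is elementary. Apply them to $M$ by the holomorphic functional calculus. With $G_t:=M^tG_0$ and $L:=\log M$, this gives
\[
G_t=\frac{\sin\pi t}{\pi}\int_0^1s^{t-1}(1-s)^{-t}H_s^{-1}ds,\qquad
L=\int_0^1(H_s^{-1}G_0^{-1}-I)\frac{ds}{s}.
\]
By \eqref{eq:blocks}, the path $P_t:=(G_t)_{11}$ satisfies both \eqref{eq:power} and \eqref{eq:integral}. It is positive definite and has the required endpoints. By \eqref{eq:blocks} and \eqref{eq:moment}, we also have $(L)_{12}=-Q$.

\emph{Step 2: the differential equation.} Let $J=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$. Since $T_X$ is symplectic, $G_iJG_i=-J$ for $i=0,1$. It follows that
\[
G_0^{-1}MG_0=M',\qquad JM'J^{-1}=M^{-1}.
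\]
In particular, $M$ is symplectic. Principal powers commute with similarity, transposition and inversion, so $M^t$ satisfies the same two identities. Hence $G_t$ is symmetric and $G_tJG_t=-J$.

Write $(G_t)_{12}=P_tX_t$. The first block row of $G_tJG_t=-J$ says that $X_t$ is symmetric and that $(G_t)_{22}=X_tP_tX_t-P_t^{-1}$. Thus $G_t=G(P_t,X_t)$, with $X_0=0$ and $X_1=X$. Differentiating this factorization gives
\begin{equation}\label{eq:L}
L=\dot G_tG_t^{-1}=T_{X_t}\begin{bmatrix}\dot P_tP_t^{-1}&-P_t\dot X_tP_t\\ \dot X_t&-P_t^{-1}\dot P_t\end{bmatrix}T_{X_t}^{-1}.
\end{equation}
The first block row of \eqref{eq:L} reads
\[
P_t\dot X_tP_t=Q,\qquad \dot P_tP_t^{-1}+QX_t=(L)_{11}.
\]
Therefore
\begin{equation}\label{eq:EL2}
\frac{d}{dt}(\dot P_tP_t^{-1})=-(QP_t^{-1})^2,
\end{equation}
which is equivalent to \eqref{eq:EL}. Proposition~\ref{prop:suff} now gives optimality and both uniqueness statements.

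\emph{Step 3: the cost.} By \eqref{eq:L}, $\frac12\tr L^2=\|\dot P_t\|_{P_t}^2-\|Q\|_{P_t}^2$. Since $\|Q\|_{P_t}^2=\tr(Q\dot X_t)$, we get
\begin{equation}\label{eq:IL}
\cI[P]=\tfrac12\tr L^2+2\tr(QX).
\end{equation}
The eigenvalues $m_1,\dots,m_{2n}$ of $M$ are also those of $M^{-1}$. Hence
\[
2\log\det(G_0H_s)=\sum_j\big(\log(1-s+sm_j)+\log(1-s+s/m_j)\big),
\]
where the branches agree by continuity from $s=0$. For $m\notin(-\infty,0]$,
\[
\int_0^1\frac{\log(1-s+sm)+\log(1-s+s/m)}{s(1-s)}\,ds=(\log m)^2 .
\]
Indeed, both sides vanish at $m=1$, and the derivative of the left side is
\[
\frac{m-1}{m}\int_0^1\Big(\frac1{1-s+sm}+\frac1{(1-s)m+s}\Big)ds=\frac{2\log m}{m}.
\]
By \eqref{eq:det}, the integral in \eqref{eq:Phi} therefore equals $\frac12\tr L^2$. So \eqref{eq:IL} says that $\cI[P]=\Phi(X)$, and \eqref{eq:value} follows from \eqref{eq:cost}.
\end{proof}

Setting $t=0$ in \eqref{eq:L} expresses the same path through its initial data:
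\begin{equation}\label{eq:ivp}
P_t=(e^{tL})_{11}P_0,\qquad
L=\begin{bmatrix}\dot P_0P_0^{-1}&-Q\\ P_0^{-1}QP_0^{-1}&-P_0^{-1}\dot P_0\end{bmatrix}.
\end{equation}
Since $L$ is a principal logarithm, its eigenvalues satisfy $|\operatorname{Im}\lambda|<\pi$.

\begin{remark}
If $Q=0$, then $X=0$, and \eqref{eq:integral} is the classical integral for the weighted geometric mean \cite{KA}, that is, for the Fisher--Rao geodesic. Since $K_s(X)\preceq Y_s$, the optimal path for any $Q\in\mS^n_+$ dominates this geodesic in the positive semidefinite order.
\end{remark}

\subsection{Recovering the scalar solution}

Let $n=1$ and $Q=\sigma^2>0$. Then $L$ has eigenvalues $\pm\lambda$, and \eqref{eq:ivp} becomes
\begin{equation}\label{eq:scalar}
p_t=p_0\cosh\lambda t+\dot p_0\frac{\sinh\lambda t}{\lambda},\qquad
\lambda^2=\frac{\dot p_0^2-\sigma^4}{p_0^2}>-\pi^2,
\end{equation}
with limits taken at $\lambda=0$. We have $\tr M=2\cosh\lambda$ and $(M)_{12}=-\sigma^2\sinh(\lambda)/\lambda$. Eliminating $X$ with \eqref{eq:M} gives
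\begin{equation}\label{eq:root}
\sigma^4\frac{\sinh^2\lambda}{\lambda^2}+2p_0p_1\cosh\lambda=p_0^2+p_1^2 .
\end{equation}
The left side is strictly increasing in $\lambda^2\in(-\pi^2,\infty)$. Thus \eqref{eq:root} determines $\lambda^2$, which has the sign of $|p_1-p_0|-\sigma^2$. This is the division into exponential and trigonometric paths in \cite[Prop.~3]{Ning}.

\section{Weighted-least-squares based paths with noise}\label{sec:wls}

In this section $Q=\sigma^2I$ with $\sigma>0$. For $\epsilon\ne0$, put $\alpha=(1+\epsilon)/\epsilon$. After the commutators are expanded, the system
\begin{equation}\label{eq:wls}
\begin{aligned}
\dot P_t&=-2P_t\Pi_tP_t+\sigma^2I+[\Omega_t,P_t],\\
\dot\Pi_t&=2\Pi_tP_t\Pi_t+[\Omega_t,\Pi_t],\qquad \Omega_t=\tfrac\alpha2[P_t,\Pi_t],
\end{aligned}
\end{equation}
is the stationarity system for $f_\epsilon^{\rm wls}$ in \cite[Prop.~4]{Ning}. A \emph{stationary pair} is a solution on $[0,1]$ with $P_t\in\mS^n_{++}$, $\Pi_t\in\mS^n$ and the given endpoints. As in \cite{Ning}, we allow $\epsilon<0$ in \eqref{eq:wls}, while the minimization problem is posed for $\epsilon>0$.

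\subsection{On the stationary and optimal paths}

For $\Omega\in\mA^n$, let $P^\Omega_t$ be the path of Proposition~\ref{prop:main} from $P_0$ to $e^{-\Omega}P_1e^{\Omega}$. Define
\[
\Gamma(\Omega)=[(P_t^\Omega)^{-1},\dot P_t^\Omega],\qquad
\Psi(\Omega)=\cV(P_0,e^{-\Omega}P_1e^{\Omega})+\frac1\alpha\|\Omega\|_\F^2,
\]
the latter for $\epsilon>0$. The matrix $\Gamma(\Omega)\in\mA^n$ does not depend on $t$, because the right side of \eqref{eq:EL2} is symmetric. The next proof uses the rotating frame of \cite{Ning}, and a noiseless form of its fixed-point equation appears in \cite{Ning0}.

\begin{prop}\label{prop:wls}
Given $P_0,P_1\in\mS^n_{++}$, $\sigma>0$ and $\epsilon\neq0$, the stationary pairs correspond bijectively to the solutions $\Omega\in\mA^n$ of
\begin{equation}\label{eq:fixed}
\Omega=\tfrac\alpha4\Gamma(\Omega),
\end{equation}
and at least one exists. The corresponding covariance path is
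\begin{equation}\label{eq:rot}
P_t=e^{t\Omega}P_t^\Omega e^{-t\Omega}.
\end{equation}
If $\epsilon>0$, distinct solutions give distinct paths, and the optimal cost for $f_\epsilon^{\rm wls}$ is $\min\Psi$. In this case every minimizer of $\Psi$ solves \eqref{eq:fixed}, and the optimal paths are exactly the paths \eqref{eq:rot} of these minimizers.
\end{prop}

\begin{proof}
Along \eqref{eq:wls} we have $\frac{d}{dt}(P_t\Pi_t)=\sigma^2\Pi_t+[\Omega_t,P_t\Pi_t]$. Subtracting the transpose gives $\dot\Omega_t=[\Omega_t,\Omega_t]=0$. Put $\hat P_t=e^{-t\Omega}P_te^{t\Omega}$ and $\hat\Pi_t=e^{-t\Omega}\Pi_te^{t\Omega}$. This pair solves \eqref{eq:wls} without the terms in $\Omega_t$. The first equation of that system says that
\[
\hat\Pi=\tfrac12\hat P^{-1}(\sigma^2I-\dot{\hat P})\hat P^{-1}.
\]
This relation implies
\[
\frac{d}{dt}(\dot{\hat P}\hat P^{-1})+\sigma^4\hat P^{-2}=-2\hat P(\dot{\hat\Pi}-2\hat\Pi\hat P\hat\Pi),\qquad
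[\hat P,\hat\Pi]=\tfrac12[\hat P^{-1},\dot{\hat P}].
\]
So the second equation is equivalent to \eqref{eq:EL}. It follows that $\hat P=P^\Omega$, and the definition of $\Omega$ becomes \eqref{eq:fixed}. These steps are reversible, which proves the bijection. The map $\Gamma$ is continuous, and it is bounded because it depends continuously on $e^\Omega\in SO(n)$. Brouwer's theorem gives a solution of \eqref{eq:fixed}.

Now let $\epsilon>0$. In an eigenbasis of $P_t$, with eigenvalues $p_i$, the first equation of \eqref{eq:wls} multiplies $\Pi_{ij}$ by $-2p_ip_j-\frac\alpha2(p_i-p_j)^2<0$. Thus the path determines $\Pi_t$, and hence $\Omega$.

For $P\in\mS^n_{++}$ and $\Delta\in\mS^n$, we claim that
\begin{equation}\label{eq:infconv}
\min_{AP+PA'=\Delta}f^{\rm wls}_\epsilon(A)=\min_{W\in\mA^n}\Big(\tfrac14\|\Delta-[W,P]\|_P^2+\tfrac1\alpha\|W\|_\F^2\Big).
\end{equation}
The right side is a Cheeger deformation \cite{Cheeger} of the Fisher--Rao metric. Both sides are positive definite quadratic forms in $\Delta$. Their convex conjugates at $\Pi\in\mS^n$ are, respectively,
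\[
\|(\Pi P)_{\rm s}\|_\F^2+\tfrac1\epsilon\|(\Pi P)_{\rm a}\|_\F^2
\qquad\text{and}\qquad
\tr\big((\Pi P)^2\big)+\alpha\|(\Pi P)_{\rm a}\|_\F^2 .
\]
These agree because $\tr B^2=\|B_{\rm s}\|_\F^2-\|B_{\rm a}\|_\F^2$, which proves \eqref{eq:infconv}.

The geodesics of $SO(n)$ from $I$ are the curves $e^{t\Omega}$. Hence every absolutely continuous curve $U_t\in SO(n)$ with $U_0=I$ satisfies
\begin{equation}\label{eq:U}
\cV(P_0,U_1'P_1U_1)+\frac1\alpha\int_0^1\|\dot U_t\|_\F^2\,dt\ge\min\Psi,
\end{equation}
with equality exactly when $U_t=e^{t\Omega}$ for a minimizer $\Omega$. The minimum exists because $\Psi$ is continuous and coercive.

Given a feasible path, let $W_t$ attain \eqref{eq:infconv} for $\Delta=\dot P_t-\sigma^2I$. It is square integrable, being linear in $\Delta$ with coefficients continuous in $P_t$. Solve $\dot U_t=W_tU_t$ with $U_0=I$, and put $\hat P_t=U_t'P_tU_t$. The least cost of the path is then
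\[
\int_0^1\Big(\tfrac14\|\dot{\hat P}_t-\sigma^2I\|_{\hat P_t}^2+\tfrac1\alpha\|\dot U_t\|_\F^2\Big)dt .
\]
By \eqref{eq:U} this is at least $\min\Psi$. Equality forces $U_t=e^{t\Omega}$ and $\hat P=P^\Omega$ for a minimizer $\Omega$. Conversely, taking $W=\Omega$ in \eqref{eq:infconv} shows that the path \eqref{eq:rot} costs at most $\Psi(\Omega)$.

It remains to show that minimizers solve \eqref{eq:fixed}. The minimum of $\cI$ is smooth in $P_1$, so by \eqref{eq:support} its gradient is $2P_1^{-1}\dot P_1P_1^{-1}$. Rotations preserve $\tr P_1^{-1}$. Therefore, for all $\Omega,W\in\mA^n$,
\begin{equation}\label{eq:grad}
\frac{d}{d\theta}\Big|_{\theta=0}\cV(P_0,e^{-\theta W}P_1^\Omega e^{\theta W})=-\tfrac12\langle\Gamma(\Omega),W\rangle .
\end{equation}
For a minimizer $\Omega$, insert $U_t=e^{t\Omega}e^{t\theta W}$ in \eqref{eq:U}. Here $\|\dot U_t\|_\F=\|\Omega+\theta W\|_\F$, and equality holds at $\theta=0$. Differentiating gives $\langle\frac2\alpha\Omega-\frac12\Gamma(\Omega),W\rangle=0$ for every $W$, which is \eqref{eq:fixed}.
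\end{proof}

\subsection{On the uniqueness of the paths}

For $b_0,b_1>0$, let $\lambda^2>-\pi^2$ solve \eqref{eq:root} with $p_0=b_0$ and $p_1=b_1$. Define
\begin{equation}\label{eq:tau}
\tau(b_0,b_1)=1+\frac{\sigma^4}{b_0b_1}\int_0^1u\,\frac{\sinh\lambda u}{\lambda}\,du\ >\ 1+\frac{\sigma^4}{\pi^2b_0b_1}.
\end{equation}
The inequality holds because $\sinh(\lambda u)/\lambda>\sin(\pi u)/\pi$ for $0<u\le1$. The factor $\tau$ measures how much the noise weakens the influence of $P_1$ on the initial velocity.

\begin{prop}\label{prop:sens}
Given $P_0,P_1\in\mS^n_{++}$ with largest eigenvalues $b_0,b_1$, let $P_t$ be the path \eqref{eq:power} for $Q=\sigma^2I$, $\sigma>0$. With $P_0$ fixed, first-order variations satisfy
\begin{equation}\label{eq:sens}
\|\delta\dot P_0\|_{P_0}\le\frac{\|\delta P_1\|_{P_1}}{\tau(b_0,b_1)} .
\end{equation}
If $P_0=b_0I$ and $P_1=b_1I$, then $\delta\dot P_0=b_0\,\delta P_1/(b_1\tau(b_0,b_1))$.
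\end{prop}

\begin{proof}
Let $p_t$ be the scalar path from $b_0$ to $b_1$. We first show that $P_t\preceq p_tI$. Otherwise $\lambda_{\max}(P_t)/p_t$ has a maximum larger than $1$ at an interior time $t_*$. Let $\bv$ be a corresponding unit eigenvector, and put $u_t=\bv'P_t\bv$. Then $\log(u_t/p_t)$ is maximal at $t_*$. At that time, \eqref{eq:EL} and the Cauchy--Schwarz inequality give $\ddot u\ge(\dot u^2-\sigma^4)/u$. Hence
\[
\frac{d^2}{dt^2}\log\frac{u}{p}\ge\frac{\sigma^4}{p^2}-\frac{\sigma^4}{u^2}>0,
\]
a contradiction. In the frame \eqref{eq:frame}, it follows that $N_t\succeq\sigma^2p_t^{-1}I$.

Write $\delta P_t=F_t\Xi_tF_t'$, so that $\Xi_0=0$. Then $\delta\dot P=F\Theta F'$ with $\Theta=\dot\Xi+\frac12\{S,\Xi\}$, and the linearization of \eqref{eq:EL} is
\[
\dot\Theta+\tfrac12\{S,\Theta\}=\{S,\Theta\}-S\Xi S+N\Xi N .
\]
Using $\dot S=-N^2$, we obtain
\begin{equation}\label{eq:jacobi}
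\ddot\Xi=\tfrac14[S,[S,\Xi]]+\tfrac12\{N,\{N,\Xi\}\}.
\end{equation}
Consequently,
\[
\langle\Xi,\ddot\Xi\rangle=\tfrac14\|[S,\Xi]\|_\F^2+\tfrac12\|\{N,\Xi\}\|_\F^2\ge2\sigma^4p^{-2}\|\Xi\|_\F^2 .
\]
We may assume $\dot\Xi_0\ne0$. Put $y_t=\|\Xi_t\|_\F$. The function $y^2$ is convex, vanishes at $0$ and is positive for small $t>0$, so $y>0$ on $(0,1]$. Since $|\dot y|\le\|\dot\Xi\|_\F$, we have $\ddot y\ge2\sigma^4p^{-2}y$ there.

Let $\ddot z=2\sigma^4p^{-2}z$ with $z_0=0$ and $\dot z_0=1$. Then $z>0$ on $(0,1]$, and $\dot yz-y\dot z$ is nondecreasing with limit $0$ at $t=0$. So $y/z$ is nondecreasing, and
\[
\|\delta P_1\|_{P_1}=y_1\ge z_1\|\dot\Xi_0\|_\F=z_1\|\delta\dot P_0\|_{P_0}.
\]
If $P_0=b_0I$ and $P_1=b_1I$, then $P_t=p_tI$, and \eqref{eq:jacobi} gives exactly $\Xi_t=z_t\dot\Xi_0$.

It remains to compute $z_1$. By the case $n=1$ of \eqref{eq:jacobi}, $z_t=(p_0/p_t)\,\partial p_t/\partial\dot p_0$. Put $c_t=\cosh\lambda t$, $g_t=\sinh(\lambda t)/\lambda$ and $h_t=\int_0^tug_u\,du$. Then $\lambda^2h_t=tc_t-g_t$, and the derivatives of $c_t,g_t$ with respect to $\lambda^2$ are $tg_t/2$ and $h_t/2$. Differentiating \eqref{eq:scalar} gives
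\[
p_tz_t=p_0g_t+\dot p_0tg_t+\frac{\dot p_0^2}{p_0}h_t=tp_t+\frac{\sigma^4}{p_0}h_t .
\]
Thus $z_1=\tau(b_0,b_1)$.
\end{proof}

For $P\in\mS^n_{++}$ with condition number $\kappa$, let $\rho(P)=\kappa^{1/2}-\kappa^{-1/2}$.

\begin{prop}\label{prop:unique}
Given $\sigma>0$, $\epsilon\ne0$ and $P_0,P_1\in\mS^n_{++}$ with largest eigenvalues $b_0,b_1$, suppose that
\begin{equation}\label{eq:cond}
|\alpha|\,\rho(P_0)\rho(P_1)<4\tau(b_0,b_1).
\end{equation}
Then there is exactly one stationary pair, and the iteration $\Omega\mapsto\frac\alpha4\Gamma(\Omega)$ converges geometrically to its parameter from every initial value. If $\epsilon>0$, its path is the unique optimal path.

Conversely, let $n\ge2$, $\sigma,b_0,b_1>0$ and $\gamma>4\tau(b_0,b_1)$. There are $\epsilon>0$ and endpoints with largest eigenvalues $b_0,b_1$ and $\alpha\rho(P_0)\rho(P_1)=\gamma$ that admit at least two optimal paths, as well as a stationary pair whose path is not optimal.
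\end{prop}

\begin{proof}
In an eigenbasis of $P$ we have $|p_i-p_j|/\sqrt{p_ip_j}\le\rho(P)$. So, for $\Delta\in\mS^n$ and $W\in\mA^n$,
\[
\|[P^{-1},\Delta]\|_\F\le\rho(P)\|\Delta\|_P,\qquad \|[P,W]\|_P\le\rho(P)\|W\|_\F .
\]
A variation $\delta\Omega$ changes the endpoint $P_1^\Omega$ by $[P_1^\Omega,W]$, where $W=\int_0^1e^{-s\Omega}\delta\Omega\,e^{s\Omega}ds$ satisfies $\|W\|_\F\le\|\delta\Omega\|_\F$. Moreover, $\delta\Gamma=[P_0^{-1},\delta\dot P_0^\Omega]$, and $P_1^\Omega$ has the same spectrum as $P_1$. Proposition~\ref{prop:sens} yields
\[
\|\delta\Gamma\|_\F\le\frac{\rho(P_0)\rho(P_1)}{\tau(b_0,b_1)}\|\delta\Omega\|_\F .
\]
Under \eqref{eq:cond}, the map $\frac\alpha4\Gamma$ is thus a contraction of $\mA^n$. The first part follows from Proposition~\ref{prop:wls}.

For the converse, let $E=\be_1\be_1'-\be_2\be_2'$ and $W=\be_1\be_2'-\be_2\be_1'$, where $\be_i$ are coordinate vectors. Then $[E,[E,W]]=4W$ and $\|W\|_\F^2=2$. For small $\eta>0$, take
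\[
P_0=b_0e^{\eta(E-I)},\qquad P_1=b_1e^{-\eta(E+I)},\qquad \alpha=\frac{\gamma}{4\sinh^2\eta}.
\]
The largest eigenvalues are $b_0,b_1$, and $\rho(P_0)=\rho(P_1)=2\sinh\eta$. Also $\epsilon=1/(\alpha-1)>0$. For $\Omega=0$ the path $P^\Omega$ is the diagonal matrix of scalar solutions. Hence $\Gamma(0)=0$, and $\Omega=0$ solves \eqref{eq:fixed}.

At $\Omega=0$, the variation $\delta\Omega=W$ gives $\delta P_1=-b_1\eta[E,W]+O(\eta^2)$. The linear map $\delta P_1\mapsto\delta\dot P_0$ is smooth in $\eta$, and Proposition~\ref{prop:sens} gives its value at $\eta=0$. With $\tau=\tau(b_0,b_1)$, we find
\[
\delta\dot P_0=-\frac{b_0\eta}{\tau}[E,W]+O(\eta^2),\qquad
\delta\Gamma=[P_0^{-1},\delta\dot P_0]=\frac{4\eta^2}{\tau}W+O(\eta^3).
\]
By \eqref{eq:grad},
\[
\frac{d^2}{d\theta^2}\Big|_{\theta=0}\Psi(\theta W)=\frac4\alpha-\frac12\langle\delta\Gamma,W\rangle
=4\eta^2\Big(\frac4\gamma-\frac1\tau\Big)+O(\eta^3),
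\]
which is negative for small $\eta$. So $0$ does not minimize $\Psi$, and by Proposition~\ref{prop:wls} the diagonal path is not optimal.

Finally, $\Psi(D\Omega D)=\Psi(\Omega)$ for every diagonal matrix $D$ with entries $\pm1$. Every nonzero $\Omega\in\mA^n$ is changed by some such $D$. Hence $\Psi$ has at least two minimizers, and they give distinct optimal paths.
\end{proof}

\begin{remark}
By \eqref{eq:tau}, a simpler sufficient condition is
\[
|\alpha|\,\rho(P_0)\rho(P_1)\le4+\frac{4}{\pi^2}\,\frac{\sigma^4}{b_0b_1}.
\]
For fixed endpoints and $\epsilon\ne0$, it holds for all large $\sigma$. If $n\ge2$, neither $4$ nor $4/\pi^2$ can be increased. To see this, take $b_0=b_1=b$. Then \eqref{eq:root} gives $\lambda=i\omega$ with $b=\sigma^2\cos(\omega/2)/\omega$. Thus $\tau\to1$ as $b\to\infty$, and $b^2\tau\to\sigma^4/\pi^2$ as $b\to0$. The converse in Proposition~\ref{prop:unique} applies in both limits.
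\end{remark}

\section{Examples}\label{sec:example}

\subsection{Exponents that do not occur for scalars}

The exponents of a scalar path are real or purely imaginary. For $n=2$ and small $c>0$, the initial data
\[
P_0=I,\qquad \dot P_0=c\begin{bmatrix}4&1\\1&-4\end{bmatrix},\qquad Q=c\begin{bmatrix}2&1\\1&2\end{bmatrix}
\]
give a positive definite solution of \eqref{eq:EL} on $[0,1]$. It is optimal for its endpoints by Proposition~\ref{prop:suff}. The matrix $L$ in \eqref{eq:ivp} is similar to
$\left[\begin{smallmatrix}0&\dot P_0+Q\\ \dot P_0-Q&0\end{smallmatrix}\right]$.
The squares of its eigenvalues are therefore the eigenvalues of $(\dot P_0+Q)(\dot P_0-Q)$, which are $4c^2(3\pm i\sqrt3)$. Each eigenvalue of $L$ thus has nonzero real and imaginary parts. A congruence by $Q^{-1/2}$ gives an example with isotropic noise.

\subsection{Endpoints with exchanged eigenvalues}

For $P_0=\diag(1,0.3)$ and $P_1=\diag(0.3,1)$, two rotating branches of stationary paths were computed in \cite{Ning} by continuation from small $\epsilon$. Here $\rho(P_0)\rho(P_1)=49/30$. By Proposition~\ref{prop:unique}, for every $\sigma>0$ and $\epsilon\ge49/71$, the diagonal path is the only stationary path and is optimal.

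Now take $P_0=\diag(a,1)$ and $P_1=\diag(1,a)$ with $a>1$, and any $\epsilon,\sigma>0$. The diagonal path is again stationary, and \eqref{eq:cost} gives $\Psi(0)\ge\frac12\log^2a$. With $W$ as in the last proof, the rotation $e^{\pi W/2}$ carries $P_1$ to $P_0$. Bounding $\cV(P_0,P_0)$ by the cost of the constant path gives
\[
\Psi(\tfrac\pi2W)\le\tfrac14\sigma^4(1+a^{-2})+\frac{\pi^2}{2\alpha}<\tfrac12(\sigma^4+\pi^2).
\]
So the diagonal path is not optimal when $\log^2a\ge\sigma^4+\pi^2$. The assertion in \cite[Prop.~4]{Ning} that stationary paths are optimal therefore needs a hypothesis such as \eqref{eq:cond}.

\section{Discussion and conclusion}\label{sec:discussion}

The scalar solution of \cite{Ning} extends to all dimensions and all constant noise covariances. The concave function \eqref{eq:Phi} determines both the path and its cost. Like the scalar solution, the formula is explicit up to a finite-dimensional equation, here \eqref{eq:moment}.

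Among earlier results, the closest in method are the exponential solutions of initial value problems in \cite{OP,Inoue} and the similar lifting of geodesics between normal distributions in \cite{Kobayashi}. Existence and uniqueness for $f^{\rm info}$, taken alone, are accessible by the variational method of \cite{Donaldson}. Theta-function and Legendre-transform formulas are also known for K\"ahler potentials attached to Nahm's equations \cite{Bielawski,CK}. The additions made here are the concave problem that solves the boundary conditions, the resulting formulas \eqref{eq:power}--\eqref{eq:value}, and the noise-dependent threshold \eqref{eq:cond}.

The weighted-least-squares results have two limitations. They use isotropic noise, since the rotating frame must preserve $Q$. Also, the examples showing that \eqref{eq:cond} is sharp have small $\epsilon$. The exact region of uniqueness for a fixed $\epsilon$ is not determined here.

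\end{document}
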